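\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\title{A Sharp Lower Bound for Mixed-membership Estimation\\ with an Arbitrary Connectivity Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the degree-corrected mixed membership (DCMM) model, each of $n$ nodes has a degree parameter $\theta_i$ and a vector $\pi_i$ of weights on $K$ communities, and the communities interact through a $K\times K$ matrix $P$. We study estimation of the $\pi_i$ under the degree-weighted $\ell^1$-loss. Jin and Ke proved the lower bound $(n\bt^2)^{-1/2}$ for fixed $(K,P)$. Ke and Wang found, up to a logarithmic factor, the rate for the worst $P$ with a given smallest eigenvalue.

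We find the rate for each individual $P$. Under explicit balance and signal strength conditions, the minimax risk is of order
\[
\frac{1}{\sqrt{n\bt^2}}\sum_{k=1}^K\sqrt{\Sigma(k,k)},\qquad \Sigma=P^{-1}\diag(P\one_K)P^{-1},
\]
when the degree parameters are unknown. When they are known, $\Sigma$ is reduced by an explicit rank-one matrix. There is no logarithmic factor, and the constants do not depend on $(n,K,P,\theta)$. The rate is attained without knowing $P$, and in polynomial time if the row sums of $P$ are comparable.

It follows that the eigenvalues of $P$ do not determine the order of the risk, and that the eigenvalue-based rate can be too large by a factor of $K$. Also, already for $K=3$, not knowing the degree parameters can cost an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n,n}$ be the adjacency matrix of an undirected network without self-edges. The network has $K\geq 2$ communities, and node $i$ divides its membership among them according to a probability mass function (PMF) $\pi_i\in\mathbb{R}^K$. The node is {\it pure} if $\pi_i$ is one of the standard basis vectors $e_1,\ldots,e_K$, and {\it mixed} otherwise. We wish to recover $\Pi=[\pi_1,\ldots,\pi_n]'$ from $A$ \cite{MMSB,JKL,OCCAM}.

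The difficulty of this task depends on how the communities interact. In a citation network with many research areas, for instance, two areas may be hard to tell apart while all others are well separated. This should be easier than a network in which all areas look alike. The lower bound of Jin and Ke \cite{JK} does not see the difference, because it absorbs $K$ and the connectivity matrix into a constant. The rate of Ke and Wang \cite{KW} does not see it either, because it summarizes the connectivity matrix by one eigenvalue.

We give a lower bound that is specific to the connectivity matrix, and an estimator that matches it up to a constant. Both allow a growing number of communities and severe degree heterogeneity.

\subsection{Model}
In the degree-corrected mixed membership (DCMM) model \cite{JKL}, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$, where
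\begin{equation}\label{model}
\Omega=\Theta\Pi P\Pi'\Theta,\qquad \Theta=\diag(\theta_1,\ldots,\theta_n),\qquad\theta_i>0 .
\end{equation}
Fix $c\in(0,1/16]$. Throughout, $C$ and the constants implicit in $\asymp$ and $O(\cdot)$ depend {\it only} on $c$. We assume that $P$ is symmetric, nonnegative and non-singular, and that
\begin{equation}\label{cond-P}
P_{kk}=1\ \ (1\leq k\leq K),\qquad P_{\max}\leq 1/c,\qquad \theta_{\max}^2P_{\max}\leq 1-c .
\end{equation}
The subscripts $\max$ and $\min$ denote the largest and smallest entries. We do not need irreducibility or an eigengap.

Write $\bt=n^{-1}\sum_i\theta_i$ and $\cN_k=\{i:\pi_i=e_k\}$. For a vector $w$ and a set $S$ of nodes, write $w(S)=\sum_{i\in S}w_i$. Let $\cG_n(K,c;\theta)$ be the set of all $\Pi$ such that
\begin{equation}\label{class}
\theta(\cN_k)\geq \frac{c\,n\bt}{K},\qquad \sum_{i=1}^n(\theta_i+\bt)\pi_i(k)\leq \frac{n\bt}{cK},\qquad 1\leq k\leq K .
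\end{equation}
Thus each community has a fair share of pure nodes, and no community is much larger than the average. The class in \cite{JK} is similar, but it measures the pure nodes by their number and by $\sum\theta_i^2$, and it requires the mixed nodes to form a few tight clusters.

We consider two settings, indexed by $s\in\{0,1\}$:
\begin{align*}
\cD_0(\theta)&=\{(\theta,\Pi):\Pi\in\cG_n(K,c;\theta)\},\\
\cD_1(\theta)&=\{(\tilde\theta,\Pi):\theta_i/2\leq\tilde\theta_i\leq\theta_i\mbox{ for all }i,\ \Pi\in\cG_n(K,c;\tilde\theta)\}.
\end{align*}
For $s=0$ the degree parameters are known, as in the lower bounds of \cite{JK,KW}. For $s=1$ each of them is known only within a factor of $2$.

\subsection{Loss functions}
We use the weighted and unweighted $\ell^1$-errors of \cite{JK}, minimized over permutation matrices $T$:
\[
\cL(\hat\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n(\theta_i/\bt)^{1/2}\|T\hat\pi_i-\pi_i\|_1,\qquad
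\cH(\hat\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n\|T\hat\pi_i-\pi_i\|_1 .
\]
The weights are always computed from the true degree parameters.

\subsection{Lower bound}
Let $b=P\one_K$ be the vector of row sums of $P$, and let $B=\diag(b)$. Define
\[
\Sigma_1=P^{-1}BP^{-1},\qquad \Sigma_0=\Sigma_1-\frac{\Sigma_1\one_K\one_K'\Sigma_1}{\one_K'\Sigma_1\one_K}.
\]
In setting $s$, with $\|\cdot\|$ denoting the Euclidean or spectral norm, put
\begin{equation}\label{rho}
a_k=\sqrt{\Sigma_s(k,k)},\qquad \rho_s(P)=\sum_{k=1}^Ka_k,\qquad
\kappa=\min\bigl\{\|\Sigma_s\|^{1/2},\ a_{\max}\sqrt{\log(2K)}\bigr\}.
\end{equation}
Equivalently,
\begin{equation}\label{variational}
a_k=\|B^{1/2}q_k\|>0,\qquad q_k=P^{-1}(e_k-t_k\one_K),
\end{equation}
where $t_k=0$ if $s=1$, and $t_k$ minimizes the norm if $s=0$.

\begin{thm}[Lower bound]\label{thm:LB}
Let $s\in\{0,1\}$. Suppose \eqref{model}--\eqref{cond-P} hold and $n\bt\geq 2K$. There is a constant $C_0>0$, depending only on $c$, such that
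\[
\inf_{\hat\Pi}\ \sup_{\cD_s(\theta)}\ \mathbb{P}\biggl(\cL(\hat\Pi,\Pi)\geq \frac{C_0\,\rho_s(P)}{\sqrt{n\bt^2}}\cdot\frac1n\sum_{i=1}^n\min\Bigl\{1,\frac{\sqrt{n\bt\theta_i}}{K\kappa}\Bigr\}\biggr)\geq\frac17 .
\]
The infimum includes estimators that depend on $P$ and $\theta$.
\end{thm}

If $(K,P)$ is fixed and $\theta$ is as in \cite{JK}, the last average is bounded away from zero, and we recover the order $(n\bt^2)^{-1/2}$ of \cite[Theorem 1.1]{JK}.

\medskip\noindent{\bf Remark}. The two matrices have a simple interpretation. For a node near the center of the simplex, the numbers of edges to $K$ pure groups of equal weight have means proportional to $P\pi_i$ and variances roughly proportional to $b$. Inverting $P$ gives a covariance proportional to $\Sigma_1$. Knowing $\theta_i$ fixes the sum of the coordinates of $\theta_i\pi_i$, and conditioning on that sum gives $\Sigma_0$.

\subsection{Achievability}
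Section \ref{sec:est} defines an estimator that depends on a family $\cS$ of sets of nodes. Its other inputs are $(A,K,c)$ if $s=1$, and $(A,K,c,\theta)$ if $s=0$. It never uses $P$.

\begin{thm}[Upper bound]\label{thm:UB}
Let $s\in\{0,1\}$ and suppose \eqref{model}--\eqref{cond-P} hold. Either let $\cS$ consist of all sets of nodes and put $\omega=1$, or let $\cS$ consist of the $n$ singletons and put $\omega=b_{\max}/b_{\min}$. There is a constant $C_1$, depending only on $c$, such that if
\begin{equation}\label{snr}
n\bt^2\geq C_1\omega K^2a_{\max}^2,\qquad n\bt^2b_{\min}\geq cK\log(n),
\end{equation}
then for every $\Pi\in\cG_n(K,c;\theta)$,
\[
\E\,\cL(\hat\Pi,\Pi)\leq\frac{C\rho_s(P)}{\sqrt{n\bt^2}} .
\]
\end{thm}

With singletons, the estimator needs one singular value decomposition and $O(n)$ linear programs of polynomial size. The second condition in \eqref{snr} says that the average degree in each community is at least of order $\log(n)$. The two theorems give the minimax rate.

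\begin{cor}[Minimax rate]\label{cor}
Let $s\in\{0,1\}$ and suppose \eqref{model}--\eqref{cond-P} hold. Suppose that $n\bt^2\geq4C_1K^2a_{\max}^2$, that $n\bt^2b_{\min}\geq K\log(n)$, and that at least $cn$ nodes satisfy $n\bt\theta_i\geq cK^2\kappa^2$. Then
\[
\inf_{\hat\Pi}\ \sup_{\cD_s(\theta)}\ \E\,\cL(\hat\Pi,\Pi)\ \asymp\ \frac{\rho_s(P)}{\sqrt{n\bt^2}} .
\]
If also $\theta_{\min}\geq c\bt$, the same holds for the unweighted loss $\cH$.
\end{cor}

The closest earlier result is that of Ke and Wang \cite{KW}. They take a supremum over $(\Pi,P)$ in a class indexed by a number $\delta$, which is essentially the smallest absolute eigenvalue of $P$. Their baseline rate is $K^{3/2}\delta^{-1}(n\bt^2)^{-1/2}$, and their upper bound has an extra factor $\sqrt{\log(n)}$. If $\delta=\|P^{-1}\|^{-1}$, then
\[
\rho_s(P)\leq Ka_{\max}\leq K\kappa\leq c^{-1/2}K^{3/2}/\delta .
\]
So our rate is never of larger order than theirs, and their condition $K^3\log(n)=o(n\bt^2\delta^2)$ implies \eqref{snr} with $\omega=1$. The following examples show that our rate can be much smaller.

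\medskip\noindent{\bf Example 1} (equally separated communities). Let $P=\delta I_K+(1-\delta)\one_K\one_K'$ with $0<\delta\leq1$. All row sums equal $b_1=\delta+K(1-\delta)$. We have $\Sigma_0=b_1\delta^{-2}(I_K-\one_K\one_K'/K)$ and $\Sigma_1=\Sigma_0+\one_K\one_K'/(Kb_1)$. Hence $\rho_s(P)\asymp K\kappa\asymp K\sqrt{b_1}/\delta$. For $\delta\leq1/2$ this is $K^{3/2}/\delta$, as in \cite{KW}. For $P=I_K$ it is $K$.

\medskip\noindent{\bf Example 2} (the eigenvalues are not enough). Let $K\geq4$ be even and $0<\delta\leq1/K$. Start from $P_0=(I_K+\one_K\one_K')/2$ and modify it in one of two ways.
\begin{itemize}
\item[(a)] Change the entries $(1,2)$ and $(2,1)$ to $1-\delta$. Put $u=(e_1-e_2)/\sqrt2$.
\item[(b)] Put $u=K^{-1/2}(1,-1,\ldots,1,-1)'$, and rescale $P_0-(1/2-\delta)uu'$ to have unit diagonals.
\end{itemize}
In both cases $u\perp\one_K$ is an eigenvector with eigenvalue $\asymp\delta$, one eigenvalue is $\asymp K$, and all others are $\asymp1$. All row sums are $\asymp K$. By \eqref{variational},
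\[
C^{-1}\sqrt K\,|u(k)|/\delta\leq a_k\leq C\sqrt K\,(1+|u(k)|/\delta).
\]
So $\rho_s(P)\asymp\sqrt K/\delta$ in (a) and $\rho_s(P)\asymp K/\delta$ in (b). The two spectra agree up to constant factors, but the rates differ by $\sqrt K$. In (a), the eigenvalue-based rate is too large by a factor of $K$.

\medskip\noindent{\bf Example 3} (the cost of unknown degree parameters). Let $K=3$, $P_{23}=0$ and $P_{12}=P_{13}=(1-\delta)/\sqrt2$, where $0<\delta\leq1/2$. The eigenvalues are $2-\delta$, $1$ and $\delta$. The last has eigenvector $u=(-\sqrt2,1,1)'/2$, so $\rho_1(P)\asymp1/\delta$. Since $u'\one_3\neq0$, a bounded $t$ makes $e_k-t\one_3$ orthogonal to $u$, so $\rho_0(P)\asymp1$. Now take equal $\theta_i$ with $\log(n)\ll n\bt^2\ll\delta^{-2}$. The minimax risk over $\cD_0(\theta)$ is of order $(n\bt^2)^{-1/2}$, while by Theorem \ref{thm:LB} no estimator is uniformly consistent over $\cD_1(\theta)$.

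\medskip\noindent{\bf Remark}. The results of \cite{KW} are more general than ours in two respects. They need only one pure node per community, and they cover the unweighted loss when many $\theta_i$ are far below $\bt$. Like \cite{JK}, we assume that the pure nodes carry a constant share of the network. We do not claim that Theorem \ref{thm:LB} is sharp outside the conditions of Corollary \ref{cor}.

\medskip\noindent{\bf Remark}. Other upper bounds for memberships appear in \cite{JKL,MSC}, limiting distributions in \cite{BFH}, and optimal rates for $P$ and $\theta$ in \cite{JF}. In topic models with a known topic matrix, Arora et al.\ \cite{AGKMM} relate the difficulty of estimating topic weights to a norm of an inverse of that matrix.

Our proofs use several known ideas. The lower bound is an Assouad-type argument \cite{Tsy}, with a prior adapted to $\Sigma_s$; as in \cite{JK}, node $i$ is perturbed at scale $\theta_i^{-1/2}$. Normalizing by regularized degrees before a spectral step follows \cite{QR,KW}. Searching an eigenspace for nonnegative vectors by linear programming is done in \cite{LHBH,MV}. Our pruning step is the robust loner test of \cite{AGKM}. What is needed here in addition is an analysis that loses no factor of $K$ and charges each community only for its own noise level $a_k$.

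\section{Proof of Theorem \ref{thm:LB}}\label{sec:LB}

In all proofs we write $V=n\bt$, $N=n\bt^2$, $\Sigma=\Sigma_s$ and $\rho=\rho_s(P)$. By \eqref{cond-P}, $\theta_{\max}<1$. Define
\[
u_k=\Sigma e_k/(4a_k),\qquad 1\leq k\leq K .
\]
In both settings $\Sigma\Sigma_1^{-1}\Sigma=\Sigma$. Therefore
\begin{equation}\label{uk}
u_k(k)=a_k/4,\qquad u_k'PB^{-1}Pu_k=1/16,\qquad \|u_k\|\leq\|\Sigma\|^{1/2}/4,
\end{equation}
and $\one_K'u_k=0$ if $s=0$. A shift by $u_k$ moves coordinate $k$ at a small cost in information. We need one bounded prior that is nearly invariant under all $K$ shifts.

\begin{lem}\label{lem:prior}
Let ${\cal Z}=\{z\in\mathbb{R}^K:\|z\|_\infty\leq4\kappa\}$, intersected with $\{z:\one_K'z=0\}$ if $s=0$. There is a distribution $\nu$ on ${\cal Z}$ such that, for $z\sim\nu$ and every $k$, the laws of $z$ and $z+u_k$ are within total variation distance $1/4$.
\end{lem}

\begin{proof}
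Suppose first that $\kappa=a_{\max}\sqrt{\log(2K)}$, and let $z\sim N(0,\Sigma)$. Since $u_k=\Sigma^{1/2}v$ with $\|v\|=1/4$, Pinsker's inequality bounds the distance by $1/8$. A union bound gives $\mathbb{P}(z\notin{\cal Z})\leq(2K)^{-7}$. Conditioning on $z\in{\cal Z}$ increases the distance by at most $2\cdot4^{-7}$.

Suppose next that $\kappa=\|\Sigma\|^{1/2}$. Let the coordinates of $z$ be independent with the classical density $(2\kappa)^{-1}\cos^2(\pi t/(4\kappa))$ on $[-2\kappa,2\kappa]$. Let $\psi$ be the square root of the joint density. Its partial derivatives are orthogonal in $L^2$, each with norm $\pi/(4\kappa)$. So the distance is at most
\[
\|\psi(\cdot-u_k)-\psi\|_{L^2}\leq\|u_k'\nabla\psi\|_{L^2}=\frac{\pi\|u_k\|}{4\kappa}\leq\frac{\pi}{16}<\frac14 .
\]
If $s=0$, subtract from $z$ the average of its coordinates. This linear map fixes each $u_k$, does not increase total variation distances, and at most doubles $\|z\|_\infty$.
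\end{proof}

\subsection{The least favorable configurations}
Order the nodes so that $\theta_1\geq\ldots\geq\theta_n$. Let $\cN_k=\{i:i\equiv k \bmod 2K\}$ for $1\leq k\leq K$, and let $\cM$ be the set of remaining nodes. Comparing terms in the same or in adjacent blocks of length $2K$ shows that, for every non-increasing $w\geq0$,
\begin{equation}\label{blocks}
\frac1{2K}\sum_{i>K}w_i\leq \frac{w(\cM)}{K}\leq w(\cN_k)\leq w_1+\frac1{2K}\sum_{i=1}^nw_i .
\end{equation}

Consider the two PMFs proportional to $(1,3,1,3,\ldots)'$ and $(3,1,3,1,\ldots)'$. Their entries lie in $[1/(3K),2/K]$, and in each coordinate one of them is at least twice the other. For either PMF $\gamma$, call $k$ {\it good} if
\begin{equation}\label{good}
|u_k(k)-p\,\one_K'u_k|\geq a_k/20\qquad\mbox{for all }p\in[0.99\gamma(k),1.01\gamma(k)] .
\end{equation}
If $p$ violates \eqref{good}, then $p\,\one_K'u_k/u_k(k)\in(4/5,6/5)$, so two violating values have ratio less than $3/2$. Hence every $k$ is good for at least one of the two PMFs. We fix $\gamma$ to be one for which $\sum_{k\ \rm good}a_k\geq\rho/2$.

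Put
\[
\phi_i=\min\Bigl\{1,\frac{\sqrt{V\theta_i}}{K\kappa}\Bigr\},\qquad \tau_i=\frac{c}{300}\cdot\frac{\phi_i}{\sqrt{V\theta_i}} .
\]
Let $\beta=1$ if $s=0$ and $\beta=3/4$ if $s=1$. Draw independent $z_i\sim\nu$ for $i\in\cM$, and set
\[
x_i=\begin{cases}\theta_ie_k,&i\in\cN_k,\\ \beta\theta_i(\gamma+\tau_iz_i),&i\in\cM,\end{cases}
\qquad \tilde\theta_i=\one_K'x_i,\qquad \pi_i=x_i/\tilde\theta_i .
\]

We check that $(\tilde\theta,\Pi)\in\cD_s(\theta)$ whenever all $z_i$ are in ${\cal Z}$. We have $|\tau_iz_i(k)|\leq c/(75K)\leq\gamma(k)/400$. Thus $\tilde\theta=\theta$ if $s=0$, and $\theta_i/2\leq\tilde\theta_i\leq\theta_i$ if $s=1$. For $i\in\cM$ we also get $\pi_i(k)/\gamma(k)\in[0.99,1.01]$, so $\pi_i(k)\leq3/K$. By \eqref{blocks}, for non-increasing $w\geq0$,
\begin{equation}\label{column}
\sum_iw_i\pi_i(k)\leq4w(\cN_k).
\end{equation}
Since $V\geq2K$, \eqref{blocks} and \eqref{column} give
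\[
\tilde\theta(\cN_k)\geq\frac{V-K}{2K}\geq\frac V{4K},\qquad \sum_i(\theta_i+\bt)\pi_i(k)\leq4\Bigl(2+\frac VK\Bigr)\leq\frac{8V}K .
\]
As $V/2\leq\sum_i\tilde\theta_i\leq V$ and $c\leq1/16$, condition \eqref{class} holds for $(\tilde\theta,\Pi)$.

\subsection{The error in one coordinate}
Fix an estimator, a node $i\in\cM$, a good index $k$, and all $z_j$ with $j\neq i$. We compare the configurations $z_i=z$ and $z_i=z+u_k$, where both points are in ${\cal Z}$. Let $\pi_i$ and $\Omega$ refer to the first one. By \eqref{good}, the two values of $\pi_i(k)$ differ by
\begin{equation}\label{sep}
\frac{\tau_i\,|u_k(k)-\pi_i(k)\one_K'u_k|}{1+\tau_i\one_K'(z+u_k)}\geq\frac{\tau_ia_k}{22}.
\end{equation}
Only the edges at node $i$ change their law, and $\Omega_{ij}$ changes by $\beta\theta_i\tau_i(Pu_k)'x_j$. We have $\Omega_{ij}\geq\beta\theta_i\,b'x_j/(4K)$ and $1-\Omega_{ij}\geq c$. By the Cauchy--Schwarz inequality,
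\[
[(Pu_k)'x_j]^2\leq(b'x_j)\sum_{l}x_j(l)(Pu_k)_l^2/b_l .
\]
The Kullback--Leibler divergence of Bernoulli$(p^*)$ from Bernoulli$(p)$ is at most $(p^*-p)^2/[p(1-p)]$. Using $\sum_jx_j(l)\leq V/(cK)$ and \eqref{uk}, the divergence between the two laws of $A$ is at most
\[
\frac{4K\theta_i\tau_i^2}{c}\cdot\frac V{cK}\cdot u_k'PB^{-1}Pu_k\leq\frac1{4\cdot300^2}.
\]
In particular, their total variation distance is at most $1/4$.

Let ${\cal E}_{ik}$ be the event $|\hat\pi_i(k)-\pi_i(k)|\geq\tau_ia_k/44$, and let $p(z)$ be its probability when $z_i=z$. By \eqref{sep}, $p(z)+p(z+u_k)\geq3/4$. Let $\nu_k$ be the minimum of the measures $\nu$ and $\nu(\cdot+u_k)$. It is carried by $\{z:z\in{\cal Z},\,z+u_k\in{\cal Z}\}$, and its mass is at least $3/4$ by Lemma \ref{lem:prior}. Hence
\[
2\int p\,d\nu\geq\int[p(z)+p(z+u_k)]\,d\nu_k(z)\geq\frac9{16}.
\]
Averaging over the other $z_j$ shows that, under the joint law of the parameters and the data,
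\begin{equation}\label{onecoord}
\mathbb{P}({\cal E}_{ik})\geq1/4 .
\end{equation}

\subsection{The total error}
Let $w_i=(\theta_i/\bt)^{1/2}$ and $D(\hat\Pi,\Pi)=n^{-1}\sum_iw_i\|\hat\pi_i-\pi_i\|_1$. Let $D_0$ be the same sum restricted to the pure nodes. The pure rows of $\Pi$ are not random. So we may relabel the columns of any estimator, using only the data, so that $D_0(\hat\Pi,\Pi)\leq D_0(\hat\Pi,\Pi T)$ for all permutations $T$.

If $J$ is the set of labels moved by $T$, then \eqref{column} gives
\[
D(\Pi T,\Pi)\leq\frac8n\sum_{k\in J}w(\cN_k)=4D_0(\Pi T,\Pi)\leq8D_0(\hat\Pi,\Pi T).
\]
Hence $D(\hat\Pi,\Pi)\leq9D(\hat\Pi,\Pi T)$ for all $T$. The weights computed from $\tilde\theta$ are at least $w_i/\sqrt2$, so $\cL(\hat\Pi,\Pi)\geq D(\hat\Pi,\Pi)/13$.

Consider the average of the indicators of ${\cal E}_{ik}$, over $i\in\cM$ and good $k$, with weights proportional to $w_i\tau_ia_k$. It lies in $[0,1]$ and has mean at least $1/4$ by \eqref{onecoord}. So it is at least $1/8$ with probability at least $1/7$. On that event,
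\begin{equation}\label{total}
\cL(\hat\Pi,\Pi)\geq\frac{\rho}{Cn}\sum_{i\in\cM}w_i\tau_i=\frac{c\rho}{300\,C\sqrt N}\cdot\frac{\phi(\cM)}n .
\end{equation}
The sequence $\phi_i$ is non-increasing and $\phi_i/\theta_i$ is non-decreasing. Since $\sum_{i\leq K}\theta_i\leq V/2$, the second fact gives $\sum_{i\leq K}\phi_i\leq\sum_{i>K}\phi_i$. Then \eqref{blocks} gives $\phi(\cM)\geq\frac14\sum_i\phi_i$. The supremum over $\cD_s(\theta)$ is at least the average under our prior, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:UB}}

Let $X=\Theta\Pi$, with columns $X_k$ and rows $x_i'$. Put $m_k=\|X_k\|_1$, $F_k=X_k/m_k$ and $F=[F_1,\ldots,F_K]$. Let $c_1=c^2$. By \eqref{class},
\begin{equation}\label{sizes}
\frac{cV}K\leq\theta(\cN_k)\leq m_k\leq\frac V{cK},\qquad \sum_i\pi_i(k)\leq\frac n{cK}.
\end{equation}
So $F_k(\cN_k)\geq c_1$, while $F_l$ vanishes on $\cN_k$ for $l\neq k$. Writing $f_+$ and $f_-$ for positive and negative parts, we get
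\begin{equation}\label{embed}
c_1\|\alpha\|_1\leq\|F\alpha\|_1\leq\|\alpha\|_1,\qquad \|(F\alpha)_-\|_1\geq c_1\|\alpha_-\|_1,\qquad\alpha\in\mathbb{R}^K .
\end{equation}
Thus the probability vectors in the column space of $X$ form a simplex with vertices $F_k$, and this simplex is well conditioned in $\ell^1$ for every $K$ and $P$. The estimator finds the column space, then the vertices, and then the scales $m_k$.

\subsection{The estimator}\label{sec:est}
Let $\delta_0=c_1^3/4000$. Ties are broken arbitrarily. If some step is not well defined, we output $\hat\pi_i=\one_K/K$ for all $i$.

\begin{enumerate}
\item {\it Subspace.} Let $\hat H$ and $\hat R$ be diagonal with entries
\[
\hat h_j=\log(n)+\sum_iA_{ij},\qquad \hat r_i=1+\sum_jA_{ij}/\hat h_j .
\]
If $s=1$, let $Q=I_n$. If $s=0$, let $Q$ be the projection onto the orthogonal complement of $\hat R^{-1/2}\theta$. Let $\cV$ be spanned by the leading $K-1+s$ right singular vectors of $Q\hat R^{-1/2}A\hat H^{-1/2}$. Let $\cU$ be the span of $A\hat H^{-1/2}\cV$, together with $\theta$ if $s=0$.

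\item {\it Candidates.} For each $S\in\cS$, maximize $f(S)$ over $f\in\cU$ subject to $\one_n'f=1$ and $\|f_-\|_1\leq\delta_0$. Take one maximizer as a candidate.

\item {\it Pruning.} Keep a candidate $f$ if its $\ell^1$-distance to the convex hull of the candidates $f^*$ with $\|f^*-f\|_1>c_1/10$ exceeds $c_1^2/50$. (The distance to the empty set is infinite.) Among those kept, choose a maximal family with pairwise $\ell^1$-distances above $c_1$. Denote it by $\check f_1,\ldots,\check f_K$.

\item {\it Refinement.} Let $g_k(f)$ be the $k$th coordinate of $f\in\cU$ in the basis $\check f_1,\ldots,\check f_K$. Let $\hat F_k$ maximize $g_k(f)-(2/c_1)\|f_-\|_1$ over $f\in\cU$ with $\one_n'f=1$. Write $\hat F=[\hat F_1,\ldots,\hat F_K]$.

\item {\it Scales.} If $s=0$, solve $\hat F\hat m=\theta$. If $s=1$, minimize $\sum_k\|\hat F'Y_k-e_k\|_1$ over nonnegative $n\times K$ matrices $Y=[Y_1,\ldots,Y_K]$ with row sums at most $1/c_1$, and put $\hat m_k=(Y_k'AY_k)^{1/2}$.

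\item {\it Output.} Let $\hat X=\hat F\diag(\hat m)$, with rows $\hat x_i'$. Put $\hat\pi_i=(\hat x_i)_+/\|(\hat x_i)_+\|_1$, or $\hat\pi_i=\one_K/K$ if the denominator is zero.
\end{enumerate}

\subsection{Preliminary bounds}
Put $\eta_k=Ka_k/\sqrt N$. By \eqref{snr}, $\sqrt\omega\,\eta_{\max}\leq C_1^{-1/2}$, and we take $C_1$ large. We first show that
\begin{equation}\label{rho-lower}
\rho\geq 3\sqrt c\,K/16 .
\end{equation}
The numbers $\mu_k=\sum_lP_{kl}^2/b_l$ have sum at most $K/c$. So more than $3K/4$ indices, and hence at least two, have $\mu_k\leq4/c$. For two such indices $k\neq l$, \eqref{variational} gives
\[
1=(Pq_k)_k-(Pq_k)_l\leq a_k(\sqrt{\mu_k}+\sqrt{\mu_l})\leq4a_k/\sqrt c .
\]
This proves \eqref{rho-lower}. In particular $n\geq N$ is large when $C_1$ is large.

Let $E=A-\Omega$ and $d_j=\sum_i\Omega_{ij}=m'Px_j$. By \eqref{sizes},
\begin{equation}\label{degree}
\frac{cV}K\,b'x_j\leq d_j\leq\frac V{cK}\,b'x_j .
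\end{equation}
Let $H$ and $R$ be diagonal with entries $h_j=\log(n)+d_j$ and $r_i=1+\sum_j\Omega_{ij}/h_j$. Note that $\sum_i\hat r_i\leq2n$ always. The norm that corresponds to the weighted loss is
\[
\|f\|_*=\frac1n\sum_i\frac{|f_i|}{\sqrt{\theta_i\bt}} .
\]
By \eqref{class} and $2\sqrt{\theta_i\bt}\leq\theta_i+\bt$, we have $\|X_k\|_*\leq C/K$ and $\|F_k\|_*\leq C/V$. Define
\[
Z=1+\sqrt N\,\sup\{\|Ev\|_*:\|H^{1/2}v\|\leq1\}.
\]

\begin{lem}\label{lem:noise}
We have $\E Z\leq C$. Moreover, with probability at least $1-C/n$,
\begin{equation}\label{event}
\hat h_i\asymp h_i\ \mbox{ and }\ \hat r_i\asymp r_i\ \mbox{ for all }i,\qquad \|\hat R^{-1/2}E\hat H^{-1/2}\|\leq C .
\end{equation}
\end{lem}

\begin{proof}
If $\xi$ is a sum of independent $[0,1]$-valued variables, Bernstein's inequality gives $\xi+\log(n)\asymp\E\xi+\log(n)$ with probability at least $1-2n^{-2}$. Apply this to $\sum_iA_{ij}$ and to $\log(n)\sum_jA_{ij}/h_j$. The missing diagonal terms change the means by at most $1$. A union bound gives the first two claims in \eqref{event}.

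Write $E=W+W'-\diag(\Omega)$, where $W$ is strictly upper triangular with independent centered entries. We use the following result \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $M$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\sigma_*$, and suppose $\max_i\sum_j\E M_{ij}^2\leq\sigma^2$. Then, for a universal $C$ and all $t\geq0$,
\[
\mathbb{P}(\|M\|\geq C\sigma+t)\leq p\exp\{-t^2/(C\sigma_*^2)\}.
\]
All row and column sums of the matrix $(\Omega_{ij}/(r_ih_j))$ are at most $1$. So the result applies to the symmetric dilations of $R^{-1/2}WH^{-1/2}$ and $R^{-1/2}W'H^{-1/2}$, with $p=2n$, $\sigma=1$ and $\sigma_*=1/\sqrt{\log(n)}$. The diagonal part has norm at most $1$. Hence $\|R^{-1/2}EH^{-1/2}\|\leq C$ with probability at least $1-C/n$. Together with the first two claims, this proves \eqref{event}.

We turn to $Z$. By \eqref{sizes} and \eqref{degree}, for every $j$,
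\[
\sum_i\frac{\Omega_{ij}}{\theta_ih_j}=\frac{\one_n'\Pi Px_j}{h_j}\leq\frac{n}{cK}\cdot\frac{b'x_j}{d_j}\leq\frac1{c^2\bt}\equiv\sigma_0^2 .
\]
Let $G$ be $\Theta^{-1/2}WH^{-1/2}$ or $\Theta^{-1/2}W'H^{-1/2}$, with rows $G_i'$. Its entries are independent and centered, and the variances in each column sum to at most $\sigma_0^2$. With independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities \cite{LT} give
\[
\E\sup_{\|y\|\leq1}\sum_i|G_i'y|\leq\sup_{\|y\|\leq1}\sum_i\E|G_i'y|+4\,\E\Bigl\|\sum_i\varepsilon_iG_i\Bigr\|\leq5\sqrt n\,\sigma_0 .
\]
The last step is the Cauchy--Schwarz inequality. The diagonal part contributes at most $(\sum_i\Omega_{ii}^2/(\theta_ih_i))^{1/2}\leq\sqrt n\,\sigma_0$. Therefore $\E Z\leq1+11\sqrt{Nn}\,\sigma_0/(n\sqrt{\bt})=1+11/c$.
\end{proof}

The remaining arguments are deterministic on the event \eqref{event}.

\subsection{The subspace}
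Given a basis $\tilde F_1,\ldots,\tilde F_K$ of $\cU$, we say that a linear functional $g$ on $\cU$ {\it selects} $k$ if
\[
|g(\tilde F_l)-1\{l=k\}|\leq1/4,\qquad1\leq l\leq K .
\]

\begin{lem}\label{lem:subspace}
On the event \eqref{event}, $\cU$ has a basis $\tilde F_1,\ldots,\tilde F_K$ with $\one_n'\tilde F_k=1$ and
\[
\|\tilde F_k-F_k\|_1\leq C\eta_k,\qquad\|\tilde F_k-F_k\|_*\leq CZ\eta_k/V .
\]
For each $k$ there is an $S\in\cS$ such that a positive multiple of $f\mapsto f(S)$ selects $k$.
\end{lem}

\begin{proof}
With $q_k$ from \eqref{variational}, let $v_k=\sum_lq_k(l)\one_{\cN_l}/\theta(\cN_l)$, where $\one_{\cN_l}$ is the indicator vector of $\cN_l$. Then $X'v_k=q_k$, so
\[
\Omega v_k=XPq_k=X_k-t_k\theta .
\]
By \eqref{sizes}, \eqref{degree} and the second condition in \eqref{snr},
\[
\frac{h(\cN_l)}{\theta(\cN_l)^2}\leq Cb_l+\frac{CK\log(n)}N\leq Cb_l .
\]
Hence $\|\hat H^{1/2}v_k\|\leq C\|B^{1/2}q_k\|=Ca_k$. Define $\bar v_k$ by letting $\hat H^{1/2}\bar v_k$ be the orthogonal projection of $\hat H^{1/2}v_k$ onto $\cV$.

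Since $\theta=X\one_K$, the matrix $Q\hat R^{-1/2}\Omega\hat H^{-1/2}$ has rank at most $K-1+s$. By Weyl's inequality and \eqref{event}, $Q\hat R^{-1/2}A\hat H^{-1/2}$ has norm at most $C$ on $\cV^\perp$. In both settings $t_kQ\hat R^{-1/2}\theta=0$. Therefore
\[
Q\hat R^{-1/2}(A\bar v_k-X_k)=Q\hat R^{-1/2}A(\bar v_k-v_k)+Q\hat R^{-1/2}Ev_k
\]
has norm at most $Ca_k$. By the definition of $Q$, this vector equals $\hat R^{-1/2}(\tilde X_k-X_k)$ for some $\tilde X_k=A\bar v_k+t\theta\in\cU$, where $t=0$ if $s=1$. Using $\sum_i\hat r_i\leq2n$, we obtain
\begin{equation}\label{Xtilde}
\|\hat R^{-1/2}(\tilde X_k-X_k)\|\leq Ca_k,\qquad \|\tilde X_k-X_k\|_1\leq C\sqrt n\,a_k=C\eta_kV/K .
\end{equation}

Next, $\tilde X_k-X_k=E\bar v_k+F\zeta_k$ for some $\zeta_k\in\mathbb{R}^K$. By \eqref{event}, $\|E\bar v_k\|_1\leq C\sqrt n\,a_k$. So \eqref{embed} and \eqref{Xtilde} give $\|\zeta_k\|_1\leq C\eta_kV/K$, and hence $\|F\zeta_k\|_*\leq C\eta_k/K$. Also $\|E\bar v_k\|_*\leq CZa_k/\sqrt N$, because $\|H^{1/2}\bar v_k\|\leq Ca_k$. Thus
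\[
\|\tilde X_k-X_k\|_*\leq CZ\eta_k/K .
\]
Let $\tilde m_k=\one_n'\tilde X_k=m_k(1+O(\eta_k))$ and $\tilde F_k=\tilde X_k/\tilde m_k$. The two stated bounds follow from
\[
\tilde F_k-F_k=(\tilde X_k-X_k)/\tilde m_k+(m_k/\tilde m_k-1)F_k .
\]
By \eqref{embed}, the $\tilde F_k$ are linearly independent when $C_1$ is large. Since $\dim(\cU)\leq K$, they form a basis.

If $\cS$ contains all sets, then $f\mapsto f(\cN_k)/F_k(\cN_k)$ selects $k$. Suppose $\cS$ consists of the singletons. By \eqref{sizes} and \eqref{degree},
\[
r(\cN_k)=|\cN_k|+\theta(\cN_k)\sum_j\frac{(Px_j)_k}{h_j}\leq\frac n{cK}+C\sum_j\frac{(P\pi_j)_k}{b_{\min}}\leq\frac{C\omega n}K .
\]
Let $\tilde x_i'$ be the rows of $[\tilde X_1,\ldots,\tilde X_K]$. The Cauchy--Schwarz inequality and \eqref{Xtilde} give
\[
\sum_{i\in\cN_k}\|\tilde x_i-x_i\|\leq C\Bigl(\hat r(\cN_k)\sum_la_l^2\Bigr)^{1/2}\leq C\sqrt{\omega n}\,a_{\max}\leq C\sqrt\omega\,\eta_{\max}\,\theta(\cN_k).
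\]
So some $i\in\cN_k$ has $\|\tilde x_i/\theta_i-e_k\|\leq C\sqrt\omega\,\eta_{\max}$. The functional $f\mapsto m_kf_i/\theta_i$ takes the value $(m_k/\tilde m_l)\tilde x_i(l)/\theta_i$ at $\tilde F_l$. It selects $k$ when $C_1$ is large.
\end{proof}

\subsection{The vertices}
Write $\tilde F=[\tilde F_1,\ldots,\tilde F_K]$ and $\delta_k=\|\tilde F_k-F_k\|_1$. When $C_1$ is large, $\delta_k\leq\delta_0$ for all $k$. The next lemma bounds the error at vertex $k$ by $\delta_k$ alone. This is why the rate involves $\sum_ka_k$ and not $Ka_{\max}$.

\begin{lem}\label{lem:vertex}
On the event \eqref{event}, Steps 2--4 are well defined. After relabeling, $\hat F_k=\tilde F\hat\alpha_k$ with $\|\hat\alpha_k-e_k\|_1\leq32\delta_k/c_1$ for every $k$.
\end{lem}

\begin{proof}
Write $f=\tilde F\alpha$. The constraint $\one_n'f=1$ becomes $\one_K'\alpha=1$. For a given $k$, put $t=\sum_{l\neq k}|\alpha_l|$, so that $\|\alpha-e_k\|_1\leq2t$. If $g$ selects $k$, then $g(\tilde F_k)-g(\tilde F_l)\in[1/2,3/2]$ for $l\neq k$. Hence
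\begin{equation}\label{linear}
g(f)-g(\tilde F_k)=-\sum_{l\neq k}[g(\tilde F_k)-g(\tilde F_l)]\alpha_l\leq-t/2+2\|\alpha_-\|_1 .
\end{equation}
Also, by \eqref{embed},
\begin{equation}\label{negative}
\|f_-\|_1\geq c_1\|\alpha_-\|_1-\sum_l\delta_l|\alpha_l| .
\end{equation}

First, consider Step 2. The feasible set is compact and contains every $\tilde F_k$. For a feasible $f$, \eqref{negative} and $\|\alpha\|_1=1+2\|\alpha_-\|_1$ give $\|\alpha_-\|_1\leq4\delta_0/c_1$. So $\|f-F\alpha\|_1\leq2\delta_0$, and $\alpha$ is within $\ell^1$-distance $8\delta_0/c_1$ of the PMF $\alpha_+/\|\alpha_+\|_1$. Let $f^{(k)}$ be the candidate from the set $S$ of Lemma \ref{lem:subspace}. For this candidate the left side of \eqref{linear} is nonnegative, so $\|\alpha-e_k\|_1\leq32\delta_0/c_1$. Put $\Delta=c_1^2/100\geq34\delta_0/c_1$. With all distances in $\ell^1$, we have shown that:
\begin{itemize}
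\item every candidate is within $\Delta$ of $Fp$ for some PMF $p$;
\item $f^{(k)}$ is within $\Delta$ of $F_k$.
\end{itemize}

Next, consider Step 3, whose threshold is $2\Delta$. Suppose a candidate is more than $c_1/10+\Delta$ from every $F_k$. Then it is more than $c_1/10$ from every $f^{(k)}$, and within $2\Delta$ of $\sum_kp(k)f^{(k)}$. So it is discarded.

On the other hand, let $f^*$ be a candidate more than $c_1/10$ from $f^{(k)}$. By \eqref{embed}, its PMF satisfies
\[
2(1-p^*(k))=\|p^*-e_k\|_1>c_1/10-2\Delta .
\]
The left side is affine in $p^*$, so the inequality passes to convex combinations. By \eqref{embed} again, the distance from $f^{(k)}$ to the convex hull of all such $f^*$ is at least $c_1(c_1/10-2\Delta)-2\Delta>2\Delta$. So $f^{(k)}$ is kept.

Thus every kept candidate is within $0.11c_1$ of some $F_k$, and every $k$ occurs. Since $\|F_k-F_l\|_1\geq2c_1$ for $k\neq l$, the maximal family has exactly one member near each $F_k$. Label it $\check f_k$ and write $[\check f_1,\ldots,\check f_K]=\tilde FM$. We have $\|\tilde Fy\|_1\geq(c_1-\delta_0)\|y\|_1$ for all $y$. So each column of $M-I_K$ has $\ell^1$-norm at most $(0.11c_1+\delta_0)/(c_1-\delta_0)\leq1/8$. By the Neumann series, $M$ is invertible and all entries of $M^{-1}-I_K$ are at most $1/7$ in absolute value. Since $g_k(\tilde F_l)=M^{-1}(k,l)$, the functional $g_k$ selects $k$.

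Last, consider Step 4. We have $\sum_l\delta_l|\alpha_l|\leq\delta_k+2\delta_0t$. By \eqref{linear} and \eqref{negative},
\[
g_k(f)-\frac2{c_1}\|f_-\|_1-g_k(\tilde F_k)\leq-\frac t2+\frac2{c_1}(\delta_k+2\delta_0t)\leq-\frac t4+\frac{2\delta_k}{c_1}.
\]
At $f=\tilde F_k$ the left side is at least $-2\delta_k/c_1$. So a maximizer exists, and every maximizer has $t\leq16\delta_k/c_1$.
\end{proof}

Lemmas \ref{lem:subspace} and \ref{lem:vertex}, together with $\|\tilde F_l\|_1\leq2$ and $\|\tilde F_l\|_*\leq CZ/V$, give
\begin{equation}\label{Fhat}
\|\hat F_k-F_k\|_1\leq C\eta_k,\qquad\|\hat F_k-F_k\|_*\leq CZ\eta_k/V,\qquad\|\hat F_k\|_*\leq CZ/V .
\end{equation}

\subsection{The scales and the total error}
We claim that, on the event \eqref{event},
\begin{equation}\label{scales}
\|\hat m-m\|_1\leq\frac{CV}K\sum_k\eta_k .
\end{equation}

Suppose $s=0$. By \eqref{embed} and \eqref{Fhat}, $\|\hat Fy\|_1\geq(c_1/2)\|y\|_1$ for all $y$. So the columns of $\hat F$ form a basis of $\cU$, which contains $\theta$, and $\hat m$ is well defined. Since $\theta=Fm$, we have $\hat F(\hat m-m)=(F-\hat F)m$. This gives \eqref{scales}.

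Suppose $s=1$. Every feasible $Y$ satisfies
\[
\sum_k\|(\hat F-F)'Y_k\|_1\leq c_1^{-1}\sum_l\|\hat F_l-F_l\|_1\leq C\sum_l\eta_l .
\]
The choice $Y_k=\one_{\cN_k}/F_k(\cN_k)$ is feasible and has $F'Y=I_K$. So for the minimizer, the errors $\epsilon_k=\|F'Y_k-e_k\|_1$ satisfy $\sum_k\epsilon_k\leq C\sum_k\eta_k$. Put $\epsilon_k^*=|Y_k'EY_k|/m_k^2$. Since $\Omega=F\diag(m)P\diag(m)F'$ and $P_{kk}=1$,
\[
|\hat m_k^2/m_k^2-1|\leq C(\epsilon_k+\epsilon_k^2)+\epsilon_k^* .
\]
For $t\geq0$ we have $|t-1|\leq\min\{|t^2-1|,|t^2-1|^{1/2}\}$. Use the first bound if $\epsilon_k\leq1$ and the second if $\epsilon_k>1$. In both cases $|\hat m_k/m_k-1|\leq C(\epsilon_k+\epsilon_k^*)$.

It remains to bound $\sum_k\epsilon_k^*$. By \eqref{snr} and $b_{\min}\leq K/c$, we have $n\log(n)\leq CnN=CV^2$, so $\sum_j\hat h_j\leq CV^2$. By \eqref{event} and the constraint on the row sums of $Y$,
\[
\sum_k|Y_k'EY_k|\leq C\sum_k\|\hat R^{1/2}Y_k\|\,\|\hat H^{1/2}Y_k\|\leq C\Bigl(\sum_i\hat r_i\sum_j\hat h_j\Bigr)^{1/2}\leq C\sqrt n\,V .
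\]
Hence $\sum_k\epsilon_k^*\leq CK^2/\sqrt N\leq C\sum_k\eta_k$, by \eqref{rho-lower}. This proves \eqref{scales}.

Finally, $\|\hat\pi_i-\pi_i\|_1\leq2\|\hat x_i-x_i\|_1/\theta_i$ for every $i$, including when $(\hat x_i)_+=0$. By \eqref{Fhat} and \eqref{scales}, on the event \eqref{event},
\begin{align*}
\cL(\hat\Pi,\Pi)\leq2\sum_k\|\hat m_k\hat F_k-m_kF_k\|_*
&\leq2\sum_k\bigl(m_k\|\hat F_k-F_k\|_*+|\hat m_k-m_k|\,\|\hat F_k\|_*\bigr)\\
&\leq\frac{CZ}K\sum_k\eta_k=\frac{CZ\rho}{\sqrt N}.
\end{align*}
The loss never exceeds $2$. So Lemma \ref{lem:noise} gives $\E\cL(\hat\Pi,\Pi)\leq C\rho/\sqrt N+C/n$. By \eqref{rho-lower} and $N\leq n$, the second term is absorbed in the first. \qed

\section{Proof of Corollary \ref{cor}}
Every degree vector in $\cD_s(\theta)$ has average at least $\bt/2$, so it satisfies \eqref{cond-P} and \eqref{snr} with $\omega=1$. Theorem \ref{thm:UB} gives the upper bound. For the lower bound, \eqref{rho-lower} gives $V\geq\sqrt N\geq2K$ when $C_1$ is large. The average in Theorem \ref{thm:LB} is at least $c^{3/2}$, and Markov's inequality finishes the proof for $\cL$.

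If $\theta_{\min}\geq c\bt$, then $\cH\leq\sqrt{2/c}\,\cL$ on $\cD_s(\theta)$, which gives the upper bound for $\cH$. For the lower bound, run the argument leading to \eqref{total} with $w_i=1$. It gives $\cH\geq\rho\,\tau(\cM)/(Cn)$ with probability at least $1/7$. Summing $V\theta_i\geq cK^2\kappa^2$ over the nodes that satisfy it shows that $K\kappa\leq\sqrt N/c$. Since $n\geq2K$, at least $n/3$ nodes are in $\cM$, and at most $n/6$ nodes have $\theta_i>6\bt$. So at least $n/6$ nodes of $\cM$ have
\[
\tau_i=\frac c{300}\min\bigl\{(V\theta_i)^{-1/2},(K\kappa)^{-1}\bigr\}\geq\frac1{C\sqrt N}.
\]
The lower bound for $\cH$ follows. \qed

\begin{thebibliography}{99}
\bibitem{MMSB} E. Airoldi, D. Blei, S. Fienberg and E. Xing (2008). Mixed membership stochastic blockmodels. {\it J. Mach. Learn. Res.} {\bf 9}, 1981--2014.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra (2012). Computing a nonnegative matrix factorization -- provably. {\it STOC}.
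\bibitem{AGKMM} S. Arora, R. Ge, F. Koehler, T. Ma and A. Moitra (2016). Provable algorithms for inference in topic models. {\it ICML}.
\bibitem{BvH} A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.} {\bf 44}, 2479--2506.
\bibitem{BFH} S. Bhattacharya, J. Fan and J. Hou (2023). Inferences on mixing probabilities and ranking in mixed-membership models. arXiv:2308.14988.
\bibitem{JF} S. Jiang and J. Fan (2024). Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.
\bibitem{JK} J. Jin and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
\bibitem{JKL} J. Jin, Z. T. Ke and S. Luo (2024). Mixed membership estimation for social networks. {\it J. Econometrics} {\bf 239}. arXiv:1708.07852.
\bibitem{KW} Z. T. Ke and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
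\bibitem{LT} M. Ledoux and M. Talagrand (1991). {\it Probability in Banach Spaces}. Springer.
\bibitem{LHBH} Y. Li, K. He, D. Bindel and J. Hopcroft (2015). Overlapping community detection via local spectral clustering. arXiv:1509.07996.
\bibitem{MV} J. Majmudar and S. Vavasis (2020). Provable overlapping community detection in weighted graphs. arXiv:2004.07150.
\bibitem{MSC} X. Mao, P. Sarkar and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. {\it J. Amer. Statist. Assoc.} {\bf 116}. arXiv:1709.00407.
\bibitem{QR} T. Qin and K. Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. {\it NeurIPS}.
\bibitem{Tsy} A. Tsybakov (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\bibitem{OCCAM} Y. Zhang, E. Levina and J. Zhu (2014). Detecting overlapping communities in networks using spectral methods. arXiv:1412.3432.
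\end{thebibliography}
\end{document}
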